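\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\SAT}{\mathrm{SAT}}
\newcommand{\OR}{\mathrm{OR}}
\newcommand{\PP}{\mathrm{P}}

\begin{document}

\title{A short proof of the dichotomy for counting solutions to Generalised Satisfiability Problems modulo $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2008 Faben classified the complexity of counting, modulo a fixed integer $k\geq2$, the solutions of formulae built from a fixed finite set of Boolean relations. We give a short proof of this dichotomy which assumes only the parsimonious form of Cook's Theorem. One gadget serves for every modulus and every hard binary relation, and a closest-pair argument extracts such a relation from any non-affine one.

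The problem is solvable in polynomial time if the relations are affine, or if $k=2$ and they are closed under complement. Otherwise it is $\#_k$P-complete under Turing reductions, with one qualification which the original statement omits. If the relations are non-affine and closed under complement, and $k=2h$ with $h>1$ odd, the problem is equivalent to counting solutions of SAT modulo $h$. It is then $\#_k$P-complete if and only if $\oplus\PP\subseteq\PP^{\#_h\PP}$.
\end{abstract}

\section{Introduction}

The class $\#_k$P consists of the problems of counting the solutions to an NP problem modulo $k$. For $k=2$ it is, in effect, the class $\oplus$P. The choice of modulus can matter a great deal: Valiant \cite{Val06} found a restricted satisfiability problem whose solutions are hard to count modulo 2 and easy to count modulo 7.

Generalised Satisfiability Problems are a natural place to study this dependence. One fixes a finite set $\F$ of Boolean relations and takes as input a conjunction of constraints drawn from $\F$. Schaefer \cite{Sch78} classified the decision problems. Creignou and Hermann \cite{CreHer96} showed that exact counting is easy if $\F$ is affine and \#P-complete if it is not. Faben \cite[Theorem 4.11]{Fab08} found that modular counting has just one further easy case, in which $k=2$ and $\F$ is closed under complement. Guo, Huang, Lu and Xia \cite{GHLX11} extended his classification to weighted constraints.

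Faben's proof first treats three binary relations, by way of independent sets in bipartite graphs and a gadget based on Fermat's little theorem. It then splits into cases according to whether a relation contains the all-zero and all-one tuples. These cases rest on three implementation lemmas quoted from Creignou, Khanna and Sudan \cite{CKS01}, and on four more lemmas for relations closed under complement. We replace all of this by three steps, each proved here in full.
\begin{enumerate}
\item Any binary relation with three tuples simulates a clause modulo $k$, using $k-1$ new variables (Lemma \ref{Clause}).
\item With the help of constants, any non-affine relation implements a binary relation with three tuples (Lemma \ref{Three}).
\item Constants can be removed by subtracting one count from another, at the cost of a factor of two if $\F$ is closed under complement (Lemma \ref{Constants}).
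\end{enumerate}
When $4\mid k$, a binomial identity recovers the lost factor (Lemma \ref{Binomial}).

One case of the original statement needs care. Suppose that $\F$ is non-affine and closed under complement, and that $k=2h$ with $h>1$ odd. Every count is then even, so its residue modulo $k$ says no more than its residue modulo $h$. The theorem in \cite{Fab08} asserts $\#_k$P-completeness here, but its proof passes from a divisor of $k$ to $k$ itself, which gives hardness only for the class of that divisor. If completeness is read in that sense, Theorem \ref{Main} below gives every case of the original theorem. If it is read literally, as in \cite[Definition 2.4]{Fab08}, Theorem \ref{Main} gives every other case and shows that this one is \emph{equivalent} to $\oplus\PP\subseteq\PP^{\#_h\PP}$. As far as we know that inclusion is open, and we do not claim it.

Several of the ideas are borrowed. Making unwanted assignments cancel modulo $k$ is Faben's method, and he remarks that cliques can be used in this way for independent sets \cite[Theorem 3.6]{Fab08}. Our observation is that an \emph{ordered} clique handles implication as well, for all $k$ at once. This removes the need for bipartite graphs, which are also used in \cite{GLS18}. The statement of step 2 comes from \cite{CreHer96,CKS01}. The closest earlier proof that we know is the induction on arity of Dyer, Goldberg and Jerrum \cite[Lemma 11]{DGJ09} for exact weighted counting, which works through four cases for a triple of tuples witnessing non-affineness. We use a closest pair of tuples instead, a device familiar from work on Holant problems (see \cite{CaiChen17}). Step 3 is their pinning argument \cite[Lemma 8]{DGJ09}, specialised to relations and read modulo $k$. The use of binomial coefficients to change the modulus is standard; see Beigel and Gill \cite{BeiGil92}.

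\section{The classes $\#_k$P}

Throughout, $k\geq2$ is a fixed integer. We use the definitions of \cite{Fab08}.

\begin{defn}
The class $\#_k$P consists of the functions $x\mapsto f(x)\bmod k$ with $f\in\#\PP$. A problem is \emph{$\#_k$P-hard} if every function in $\#_k$P can be computed in polynomial time with an oracle for it. It is \emph{$\#_k$P-complete} if it also belongs to $\#_k$P.
\end{defn}

We write $Z(\Phi)$ for the number of satisfying assignments of a formula $\Phi$, and $\#_k\SAT$ for the problem of computing $Z(\Phi)\bmod k$ when $\Phi$ is in conjunctive normal form (CNF). The only result we quote is the parsimonious form of Cook's Theorem \cite{Sim75}: for each $f\in\#\PP$ there is a polynomial time map taking $x$ to a CNF formula $\Phi_x$ with $Z(\Phi_x)=f(x)$. Hence $\#_k\SAT$ is $\#_k$P-complete for every $k$.

Let $\F$ be a finite set of Boolean relations of positive arity. An \emph{$\F$-formula} consists of a non-empty finite set of variables and a conjunction of constraints $R(x_1,\ldots,x_n)$ on them, with $R\in\F$. A variable may be repeated within a constraint. It may also occur in no constraint, in which case it merely doubles the count. The problem $\#_k\SAT(\F)$ is to compute $Z(\Phi)\bmod k$ for a given $\F$-formula $\Phi$. It clearly lies in $\#_k$P.

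\section{Preliminaries}

Write $\bar a=1-a$, and extend this notation to tuples coordinatewise. Up to the order of their arguments, the binary relations with exactly three tuples are $\OR_0=x\vee y$, $\OR_1=\bar x\vee y$ and $\OR_2=\bar x\vee\bar y$. The following is Theorem 3.1 of \cite{Fab08}. We prove it for the three relations together.

\begin{thm}\label{Base}
If $B\subseteq\{0,1\}^2$ has exactly three tuples, then $\#_k\SAT(\{B\})$ is $\#_k\PP$-complete for every $k\geq2$.
\end{thm}

Let $(a,b)$ be the tuple missing from $B$, so that $B(x,y)$ says ``if $x=a$ then $y=\bar b$''. For $c\in\{0,1\}$, the \emph{$c$-clause} on $x_1,\ldots,x_r$ is the condition that at least one $x_i$ equals $c$.

\begin{lem}\label{Clause}
Fix values of $x_1,\ldots,x_r$. The number of assignments to $y_1,\ldots,y_{k-1}$ satisfying
\begin{equation}\label{Gadget}
\bigwedge_{i,j}B(x_i,y_j)\ \wedge\ \bigwedge_{i<j}B(y_i,y_j)
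\end{equation}
is $1$ if the $a$-clause on $x_1,\ldots,x_r$ holds, and $k$ if it does not. Reversing the arguments of every constraint gives a gadget with the same property for the $b$-clause.
\end{lem}

\begin{proof}
If some $x_i=a$, then every $y_j$ is forced to be $\bar b$, and this assignment satisfies all the constraints.

If no $x_i=a$, only the constraints among the $y_j$ matter. The assignment with no entry $a$ satisfies them. If the first entry $a$ is in position $t$, then the earlier entries are $\bar a$ and the later ones are forced to be $\bar b$. This assignment satisfies each $B(y_i,y_j)$ with $i<j$, since either $i<t$ or $j>t$. There are $k-1$ choices of $t$, and so $k$ solutions in all.

Reversing the arguments of $B$ exchanges the roles of $a$ and $b$.
\end{proof}

\begin{ex}
For $\OR_1$, the gadget (\ref{Gadget}) says that $\max_i x_i\leq y_1\leq\cdots\leq y_{k-1}$. For $\OR_2$, it describes independent sets in a clique on $k-1$ vertices, each of which is joined to all the $x_i$.
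\end{ex}

\begin{proof}[Proof of Theorem \ref{Base}]
Let $\Phi$ be a CNF formula. For each variable $x$ introduce a partner $x'$, and force $x\neq x'$ as follows. Exclude $x=x'=\bar a$ by the $a$-clause on $x,x'$. Exclude $x=x'=a$ by the constraint $B(x,x')$ if $b=a$, and by the $b$-clause on $x,x'$ if $b=\bar a$. Each literal of $\Phi$ is now equivalent to a condition $x=a$ or $x'=a$, so each clause of $\Phi$ can be written as an $a$-clause. The resulting system has exactly $Z(\Phi)$ solutions.

Replace every $a$-clause and $b$-clause by its gadget, using new variables $y_j$ each time. This gives a $\{B\}$-formula $\Psi$ in polynomial time. By Lemma \ref{Clause}, a solution of the system extends to exactly one solution of $\Psi$, while any other assignment has a number of extensions divisible by $k$. Hence $Z(\Psi)\equiv Z(\Phi)\pmod k$.
\end{proof}

\section{The problems $\#_k\SAT(\F)$}

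A relation is \emph{affine} if it is the solution set of a system of linear equations over GF(2). In particular, empty relations and unary relations are affine. A relation $R$ is \emph{C-closed} if $t\in R$ implies $\bar t\in R$. The set $\F$ is affine, or C-closed, if all its members are. In a formula \emph{with constants}, the arguments of a constraint may be $0$ or $1$ as well as variables.

\begin{defn}
A relation $R$ \emph{implements} a relation $S$ if there is an $\{R\}$-formula with constants $\Gamma(\mathbf x,\mathbf y)$ such that each $\mathbf x\in S$ extends to exactly one solution of $\Gamma$, and each $\mathbf x\notin S$ extends to none. The variables $\mathbf y$ are called \emph{auxiliary}.
\end{defn}

This is the faithful implementation of \cite{CKS01}, with constants allowed. Replacing each $S$-constraint in a formula by a copy of $\Gamma$, with its own auxiliary variables, preserves the number of solutions. For the same reason, implementation is transitive.

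\begin{lem}\label{Three}
Every non-affine relation $R$ implements a binary relation with exactly three tuples.
\end{lem}

\begin{proof}
We use induction on the arity of $R$, which is at least 2. For $c\in\{0,1\}$ let $R_c=\{u:(c,u)\in R\}$, and let $U=R_0\cup R_1$. Since $R$ implements $R_0$ and $R_1$, we may assume by induction that both are affine. They are non-empty and distinct, as otherwise $R$ would be affine.

Suppose first that $R_0$ and $R_1$ are disjoint. Then $R$ implements $U$, with the first coordinate auxiliary, so by induction it is enough to show that $U$ is not affine. If it were, then $|R_0|$, $|R_1|$ and their sum $|U|$ would all be powers of two, forcing $|R_0|=|U|/2$. Thus $R_0$ would be a hyperplane in $U$, given by a single affine equation $\ell(u)=0$. But then $R=\{(\ell(u),u):u\in U\}$ would be affine.

Now suppose that $R_0$ and $R_1$ meet. Choose $u\in R_0\cap R_1$ and $v\in R_0\mathbin{\triangle}R_1$ at the least possible Hamming distance. In $R$, fix the coordinates on which $u$ and $v$ agree to their common values. Any other tuple $w$ with these values is strictly closer to each of $u$ and $v$ than they are to each other. So $w\notin U$, since otherwise it could replace one of them. Exactly three tuples of $R$ therefore remain:
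\[
(0,u),\qquad(1,u),\qquad(c,v),
\]
where $v\in R_c$. They are distinguished by the first coordinate together with any one coordinate on which $u$ and $v$ differ. Keep these two coordinates, and make the other unfixed coordinates auxiliary.
\end{proof}

Next we remove the constants.

\begin{lem}\label{Constants}
Let $\Phi$ be an $\F$-formula with constants. In polynomial time, with two calls to an oracle for $\#_k\SAT(\F)$, we can compute $Z(\Phi)\bmod k$ if $\F$ is not C-closed, and $2Z(\Phi)\bmod k$ if it is.
\end{lem}

\begin{proof}
If $\F$ is not C-closed, choose $R\in\F$ and $t\in R$ with $\bar t\notin R$, and begin by adding to $\Phi$ the true constraint $R(t)$, all of whose arguments are constants.

Let $Z_{cd}$ be the number of solutions when every constant $0$ in $\Phi$ is replaced by $c$ and every constant $1$ by $d$. Thus $Z_{01}=Z(\Phi)$. Replacing the constants $0$ and $1$ by two new variables gives an $\F$-formula with $Z_{00}+Z_{01}+Z_{10}+Z_{11}$ solutions. Replacing both by a single new variable gives one with $Z_{00}+Z_{11}$ solutions. By subtracting the oracle's two answers we obtain $Z_{01}+Z_{10}$ modulo $k$.

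If $\F$ is not C-closed then $Z_{10}=0$, because $R(\bar t)$ is false. If it is C-closed then $Z_{10}=Z_{01}$, by complementing all the variables.
\end{proof}

The last lemma is needed only when $\F$ is C-closed and $4\mid k$.

\begin{lem}\label{Binomial}
If $h\geq2$ is even, then every $\#_h\PP$-hard problem is $\#_{2h}\PP$-hard.
\end{lem}

\begin{proof}
Let $f\in\#\PP$. The function $\binom f2$ is also in $\#\PP$, as it counts unordered pairs of distinct accepting paths. So the oracle gives us both $N=f(x)$ and $\binom N2$ modulo $h$. Write $N=r+qh$ with $0\leq r<h$. Then
\[
\binom N2-\binom r2=rqh+\frac h2\,q(qh-1)\equiv-\frac h2\,q\pmod h .
\]
The left side is known modulo $h$, and it vanishes modulo $h$ exactly when $q$ is even. This determines $N\bmod 2h$.
\end{proof}

\begin{thm}\label{Main}
Let $\F$ be a finite set of Boolean relations and let $k\geq2$.
\begin{itemize}
\item[(i)] If $\F$ is affine, or if $k=2$ and $\F$ is C-closed, then $\#_k\SAT(\F)$ is in $\mathrm{FP}$.
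\item[(ii)] If $\F$ is not affine, and either $\F$ is not C-closed or $k\not\equiv2\pmod4$, then $\#_k\SAT(\F)$ is $\#_k\PP$-complete.
\item[(iii)] In the remaining case $\F$ is non-affine and C-closed, and $k=2h$ with $h>1$ odd. Here $\#_k\SAT(\F)$ is polynomial time Turing equivalent to $\#_h\SAT$, and so is $\#_h\PP$-hard. It is $\#_k\PP$-complete if and only if $\oplus\PP\subseteq\PP^{\#_h\PP}$.
\end{itemize}
\end{thm}

\begin{proof}
If $\F$ is affine, Gaussian elimination counts the solutions exactly. If $\F$ is C-closed, complementation pairs off the solutions, so their number is even. This proves (i).

Now suppose that we are in case (ii) or (iii). Put $h=k/2$ if $\F$ is C-closed and $k$ is even, and $h=k$ otherwise, so that $h\geq2$. By Lemma \ref{Three}, some member of $\F$ implements a binary relation $B$ with three tuples. Any $\{B\}$-formula can therefore be turned into an $\F$-formula with constants, $\Phi$, having the same number of solutions. Lemma \ref{Constants} lets us compute $Z(\Phi)\bmod h$ with an oracle for $\#_k\SAT(\F)$; in the C-closed case we use the fact that $2Z(\Phi)\bmod k$ determines $Z(\Phi)\bmod h$. By Theorem \ref{Base}, $\#_k\SAT(\F)$ is $\#_h\PP$-hard.

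In case (ii), either $h=k$, or $k=2h$ with $h$ even and Lemma \ref{Binomial} applies. This proves (ii).

In case (iii), every $\F$-formula has an even number of solutions and $h$ is odd, so the count modulo $h$ determines the count modulo $k$. Hence $\#_k\SAT(\F)$ reduces to $\#_h\SAT$, and the two problems are equivalent. Finally, for $f\in\#\PP$, the Chinese remainder theorem shows that knowing $f\bmod k$ is the same as knowing $f\bmod h$ and $f\bmod2$. An oracle for $\#_h\SAT$ always supplies the first. It supplies the second for all $f\in\#\PP$ precisely when $\oplus\PP\subseteq\PP^{\#_h\PP}$.
\end{proof}

\end{document}
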